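\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\B}{\mathsf B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\operatorname{TV}}

\title{Strong Converses at the Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong converse states that the minimax success probability vanishes
below some loss threshold. We give general conditions under which this
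threshold is the minimax risk \(R_n\) itself, with constant one, even when
\(R_n\) cannot be computed. The results cover Gaussian shift models, and
i.i.d.\ models in which one observation has finite Maximal Leakage \(\cL\).
They involve a two-point modulus \(\omega_n\), which for excess-risk losses
on convex models is Le Cam's lower bound.

For any parameter set and any loss satisfying the usual hypotheses of the
minimax theorem, the minimax probability of loss at most \(r\) is bounded by
\(4\exp\{-c\eta^2(R_{(1+2\eta)n}-r)/(\Lambda_n\omega_n)\}\), for
\(0<\eta\le1\). Here \(\Lambda_n=1\) in the Gaussian case and
\(\Lambda_n=\cL+\log 2n\) in the i.i.d.\ case. For squared Hilbert-norm loss
of an affine parameter over a star-shaped model, either Gaussian or with
bounded densities relative to its centre, no change of sample size is
needed: the minimax quantile at each fixed level satisfies
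\(\cM_n(\delta)^{1/3}=R_n^{1/3}+O(\omega_n^{1/3})\). Neither the exponent
\(1/3\) nor the factor \(\cL+\log 2n\) can be improved in general. As one
consequence, \(L^2\) estimation over a uniformly bounded convex class of
densities containing the uniform density has a strong converse at the minimax
risk if and only if the class is infinite-dimensional.
\end{abstract}

\section{Introduction}
Let a parameter \(\theta\in\Theta\) be estimated from \(n\) observations
under a loss \(\ell\). Write \(R_n\) for the minimax risk, and \(S_n(r)\) for
the largest probability of loss at most \(r\) that an estimator can guarantee
for all \(\theta\). The inverse of \(S_n\) is the minimax quantile
\(\cM_n(\delta)\) of Ma et al.~\cite{MVS}. By Markov's inequality, \(S_n(r)\)
is close to one when \(r\gg R_n\). The other side is less clear. An estimator
might beat \(R_n\) by a wide margin one time in a hundred, whatever the value
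of \(\theta\). A strong converse rules this out.

Esposito~\cite{Esposito} bounds \(S_n(r)\) through a Neyman--Pearson
metaconverse, and obtains strong converses in several models by choosing a
prior and an information measure suited to each. That paper ends by asking
when such converses are sharp, and how the choices could be made
systematically. Behind these questions lies one about the estimation problem
itself: when does a strong converse hold, and at which threshold? A bound
computed from an explicit prior can settle this only if the prior is
asymptotically least favourable, and in most models no such prior is known.

We avoid choosing a prior. Instead we prove that a rarely successful
estimator can be converted into a reliable one with almost the same accuracy.
The conversion has two steps. First, run the estimator on many randomly
corrupted copies of the data. If it succeeds with probability
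\(e^{-\alpha}\), a list of \(e^{O(\kappa\alpha)}\) outputs typically contains
a good one, where \(\kappa\) is determined by the corruption and does not
depend on the size of \(\Theta\). Second, use a small held-out sample in
place of the unknown index of the good output. Each bit of that index is
either learnt from the held-out sample, or separates two nearly
indistinguishable posteriors. In the second case its value is at most a
two-point modulus \(\omega_n\).

The ratio \(R_n/\omega_n\) therefore appears as a strong converse exponent.
For excess-risk losses on convex models, this ratio is the factor by which
Le Cam's two-point method is loose. When it is large enough, a lower bound on
the expected risk, however obtained, becomes a strong converse with the same
constant.

\subsection{Contributions}
\begin{enumerate}
\item We prove an exponential strong converse for general losses and
parameter sets, in Gaussian shift models and in i.i.d.\ models with finite
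Maximal Leakage (Theorem~\ref{thm:general}). The threshold is the minimax
risk at a slightly larger sample size. The bound is informative when this
risk is much larger than \(\Lambda_n\omega_n\). We apply it to
Kullback--Leibler loss, bounded excess risk and Hamming loss
(Corollary~\ref{cor:losses}).

\item For quadratic loss on star-shaped models, Gaussian or with bounded
densities relative to the centre, we locate all minimax quantiles around the
minimax risk at the same sample size (Theorem~\ref{thm:cube}). For convex
models whose modulus does not saturate, this gives a necessary and sufficient
condition for all quantiles to be equivalent to the risk
(Corollary~\ref{cor:iff}). For Euclidean denoising we obtain explicit
constants (Theorem~\ref{thm:explicit}).

\item The first step of the conversion rests on a reverse hypercontractive
inequality for contamination, whose constant is logarithmic in the density
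bound (Theorem~\ref{thm:coupling}). This is how Maximal Leakage enters.

\item We show that the dependence on Maximal Leakage, on \(\log n\) and on
the extra sample size is optimal. We also show that the gap between a
quantile and the risk can be of order \(R_n^{2/3}\omega_n^{1/3}\), which is
much larger than the width \(\sqrt{R_n\omega_n}\) that the unconstrained
Gaussian model suggests (Proposition~\ref{prop:sharp}).
\end{enumerate}

\subsection{Related work}
\paragraph{Minimax quantiles and strong converses.}
Ma et al.~\cite{MVS} determine minimax quantiles up to constant factors in a
range of models, for \(\delta\le1/4\). Venkataramanan and Johnson~\cite{VJ}
derive strong converses from packings, at thresholds of the correct order.
The metaconverse of~\cite{Esposito} allows general priors and information
measures. Exact thresholds are known in models where the minimax problem can
be solved. Examples are unconstrained mean estimation and
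regression~\cite{EME}, and Tsybakov's extension~\cite{Tsybakov} of Pinsker's
theorem~\cite{Pinsker} to general functions of the \(L^2\) error. We are not
aware of an earlier result that identifies the threshold without evaluating
it.

\paragraph{General constraint sets.}
Neykov~\cite{Neykov} characterises the Gaussian minimax risk over convex sets
up to constants. Chatterjee~\cite{Chatterjee} proves that the error of least
squares concentrates; this concerns one estimator, which need not be minimax.
The modulus \(\omega_n\) goes back to Donoho and Liu~\cite{DL}. For a scalar
linear functional on a convex model it determines the risk up to
constants~\cite{DL,JN,PW}. Our results concern the opposite regime,
\(R_n\gg\omega_n\).

\paragraph{Reverse hypercontractivity.}
Upgrading weak converses to strong ones is the purpose of the blowing-up
lemma~\cite{AGK}. Liu, van Handel and Verd\'u~\cite{LHV} replaced blowing-up
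by reverse hypercontractivity~\cite{Borell,MOS}, and our first step follows
their idea of smoothing the success event. We need a smoothing that the
statistician can perform without knowing \(\theta\), and that does not incur
the usual term of order \(\sqrt n\). The coupling form of reverse
hypercontractivity appears in~\cite{Kamath,BN}. The Gaussian part of
Theorem~\ref{thm:coupling} is a form of Borell's inequality. For
contamination with density bound \(L\), the general result of~\cite{MOS}
gives a constant linear in \(L\), where we need \(\log L\).

\paragraph{Aggregation.}
The second step is an aggregation argument. Its use of the chain rule follows
the analysis of progressive mixtures~\cite{YB,Catoni}, and the decomposition
of an index into fair bits is the interval algorithm of Han and
Hoshi~\cite{HH}.

\section{Preliminaries}
\subsection{Minimax quantile risk}
We consider two observation models.
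\begin{itemize}
\item[(G)] The set \(\Theta\) lies in \(\R^d\) or \(\ell_2\), and we observe
\(\theta+n^{-1/2}Z\), where \(Z\) has independent standard Gaussian
coordinates. Here \(n>0\) is real.
\item[(I)] We observe \(n\) independent draws from \(P_\theta\), where
\((P_\theta)_{\theta\in\Theta}\) is a dominated family on a standard Borel
space.
\end{itemize}
Estimators may be randomised. The letters \(c,C\) denote positive universal
constants.

\begin{definition}[Risk, success probability and quantile]
For \(r\ge0\) and \(\delta\in(0,1)\), let
\begin{gather*}
R_n:=\inf_{\widehat\theta}\sup_\theta\E_\theta\,\ell(\widehat\theta,\theta),
\qquad
S_n(r):=\sup_{\widehat\theta}\inf_\theta
\PP_\theta\{\ell(\widehat\theta,\theta)\le r\},\\
\cM_n(\delta):=\inf\{r\ge0:S_n(r)\ge1-\delta\}.
\end{gather*}
\end{definition}
This is the lower minimax quantile of~\cite{MVS}. Our quantile bounds are
continuous in \(\delta\), so by \cite[Theorem~4]{MVS} they also hold for the
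other version defined there.

Throughout, the action space is compact and metrisable, each
\(\ell(\cdot,\theta)\) is lower semicontinuous with values in
\([0,\infty]\), and on each finite subset of \(\Theta\) some action has
finite loss. The minimax theorem (\cite[Chapter~2]{LeCam},
\cite[Section~46]{Strasser}) then applies to \(\ell\) and to
\(\mathbf 1\{\ell>r\}\). It states that the minimax risk is the supremum of
the Bayes risks of finitely supported priors. For finite \(\Theta\) and
bounded loss, some minimax rule is Bayes for a least favourable prior. In
particular, to bound \(R_n\) or \(\cM_n(\delta)\) from above it suffices to
treat each finite \(\Theta_0\subseteq\Theta\).

\begin{definition}[Quadratic and star-shaped problems]
In model (I), identify \(\theta\) with \(P_\theta\). A problem is
\emph{quadratic} if \(\ell(a,\theta)=\|a-T(\theta)\|^2\), where \(T\) is an
affine map from the convex hull of \(\Theta\) to a separable Hilbert space.
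We require that \(T(\Theta)\) be bounded or that the space be
finite-dimensional; the action space is then a weakly compact ball or the
one-point compactification. The model is \emph{star-shaped} about
\(\theta_0\) if \((1-t)\theta+t\theta_0\in\Theta\) for all
\(\theta\in\Theta\) and \(t\in[0,1]\).
\end{definition}

\subsection{Information measures}
We write \(D\), \(H\) and \(I\) for relative entropy, entropy and mutual
information, in nats. Let \(h^2(P,Q):=\frac12\int(\sqrt p-\sqrt q)^2\). Recall
that \(h\) is a metric, \(h^2\) is jointly convex, \(2h^2\le D\) and
\(\TV\le\sqrt2\,h\). We use Talagrand's inequality~\cite{Talagrand} in the
following form. If \(G\) is standard Gaussian in \(\R^d\) and \(\nu\) is a
law on \(\R^d\), there is a map \(a\) with
\begin{equation}\label{eq:T2}
G+a(G)\sim\nu,\qquad \E\|a(G)\|^2\le2D(\nu\|\mathcal N(0,I)).
\end{equation}

\begin{definition}[Maximal Leakage~\cite{IWK}]
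In model (I), the Maximal Leakage of one observation is
\(\cL:=\log\int\operatorname*{ess\,sup}_\theta p_\theta\). If it is finite,
normalising the integrand gives a law \(Q\) with \(P_\theta\le e^{\cL}Q\) for
all \(\theta\).
\end{definition}
Thus \(\cL\le\log k\) on an alphabet of size \(k\), and \(\cL\le\log L\) for
densities on the unit cube bounded by \(L\).

\begin{definition}[Two-point modulus]
For finitely supported priors \(\mu,\mu'\), let
\[
\B(\mu):=\inf_a\int\ell(a,\theta)\dd\mu,\qquad
J(\mu,\mu'):=\B\Bigl(\frac{\mu+\mu'}2\Bigr)-\frac{\B(\mu)+\B(\mu')}2 .
\]
In model (G), put
\(\Delta(\mu,\mu'):=\|\int\theta\dd\mu-\int\theta\dd\mu'\|\). In model (I),
put \(\Delta(\mu,\mu'):=h(P_\mu,P_{\mu'})\), where
\(P_\mu:=\int P_\theta\dd\mu\) is the law of a single observation. For real
\(n>0\), define
\[
\omega_n:=\sup\{J(\mu,\mu'):\Delta^2(\mu,\mu')\le1/n\}.
\]
\end{definition}

\begin{remark}\label{rmk:lecam}
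The gap \(J\) is the reduction in Bayes risk obtained from one fair bit.
Suppose that \(\ell\) is an \emph{excess risk}, meaning that
\(\ell(a,\theta)=F(a,\theta)-\inf_bF(b,\theta)\) with \(F\) affine in
\(\theta\). If \(\bar\theta,\bar\theta'\) are the barycentres of
\(\mu,\mu'\), then
\[
J(\mu,\mu')=\tfrac12\inf_a\{\ell(a,\bar\theta)+\ell(a,\bar\theta')\}.
\]
For a convex model, \(\omega_n\) is therefore the quantity in Le Cam's bound
\(R_n\ge c\,\omega_n\), valid for \(n\ge2\). In a quadratic problem,
\(J=\frac14\|T(\bar\theta)-T(\bar\theta')\|^2\). For losses that are not
excess risks, such as zero--one loss, \(\omega_n\) may be as large as the
risk, and our bounds are then uninformative.
\end{remark}

\section{Main Results}
The proofs for this section are in Appendix~\ref{app}. We assume
\(0<\omega_n<\infty\). The first result places no geometric condition on the
model or on the loss.

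\begin{theorem}[Strong converse]\label{thm:general}
Let \(\Lambda_n:=1\) in model \textup{(G)} and \(\Lambda_n:=\cL+\log2n\) in
model \textup{(I)}. Let \(0<m\le n\), with \(m\) an integer in model
\textup{(I)}. Then, for every \(r\ge0\),
\begin{equation}\label{eq:general}
S_n(r)\le4\exp\left\{-c\,\Bigl(\frac mn\Bigr)^{2}\,
\frac{R_{n+2m}-r}{\Lambda_n\,\omega_n}\right\}.
\end{equation}
Consequently, for every \(\delta\in(0,1)\),
\[
\cM_n(\delta)\ge R_{n+2m}
-C\Bigl(\frac nm\Bigr)^{2}\Lambda_n\,\omega_n\log\frac4{1-\delta}.
\]
\end{theorem}

In a star-shaped quadratic problem, additional observations can be simulated
by shrinking the parameter towards the centre. This removes the change of
sample size. The term \(\log n\) also disappears, and a matching bound holds
at high confidence.

\begin{theorem}[Cube-root law]\label{thm:cube}
Consider a quadratic problem with \(R_n<\infty\) that is star-shaped about
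\(\theta_0\). In model \textup{(G)}, let \(\Lambda:=1\). In model
\textup{(I)}, assume \(P_\theta\le LP_{\theta_0}\) for all \(\theta\), and
let \(\Lambda:=1+\log L\). Then, for every \(\delta\in(0,1)\),
\begin{equation}\label{eq:cube}
-\Bigl(C\Lambda\omega_n\log\frac e{1-\delta}\Bigr)^{1/3}
\le\cM_n(\delta)^{1/3}-R_n^{1/3}
\le\Bigl(C\Lambda\omega_n\log\frac e\delta\Bigr)^{1/3}.
\end{equation}
In particular, for every \(\varepsilon\in(0,1]\),
\begin{equation}\label{eq:exponent}
S_n\bigl((1-\varepsilon)R_n\bigr)
\le\exp\Bigl\{1-c\,\varepsilon^3\frac{R_n}{\Lambda\omega_n}\Bigr\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:iff}
Consider a sequence of problems as in Theorem~\ref{thm:cube}, with
\(\Lambda\) bounded. If \(R_n/\omega_n\to\infty\), then
\begin{equation}\label{eq:equiv}
\cM_n(\delta)/R_n\longrightarrow1\qquad\text{for every }\delta\in(0,1).
\end{equation}
Suppose also that the models are convex, that \(n\to\infty\) in model
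\textup{(I)}, and that the modulus does not saturate, in the sense that
\(\liminf\omega_{n/t}/\omega_n\to\infty\) as \(t\to\infty\). Then
\eqref{eq:equiv} holds if and only if \(R_n/\omega_n\to\infty\).
\end{corollary}

Both theorems rely on a property of the kernel that corrupts the data. We
write \(PK\) for the output law of a kernel \(K\) with input law \(P\), and
\(D(K'\|K\mid\nu):=\int D(K'(y,\cdot)\|K(y,\cdot))\,\nu(\mathrm dy)\).

\begin{definition}[Coupling constant]
A kernel \(K\) has \emph{coupling constant} \(\kappa\ge1\) at \(P\) if, for
all laws \(\nu,\nu'\), there is a kernel \(K'\) with
\[
\nu K'=\nu',\qquad
D(K'\|K\mid\nu)\le\kappa\,\{D(\nu\|P)+D(\nu'\|PK)\}.
\]
\end{definition}
Take \(\nu=P\), and let \(\nu'\) be \(PK\) conditioned on a set \(E\). Then
\(K'(y,E)=1\) almost surely, so
\(D(K'(y,\cdot)\|K(y,\cdot))\ge-\log K(y,E)\). Hence
\begin{equation}\label{eq:list}
\E_{Y\sim P}\log\frac1{K(Y,E)}\le\kappa\log\frac1{PK(E)}.
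\end{equation}

\begin{theorem}\label{thm:coupling}
\leavevmode
\begin{enumerate}
\item[(a)] Let \(P\le LQ\) be probability laws, let \(0<\gamma\le1/2\), and
let \(K(x,\cdot)=(1-\gamma)\delta_x+\gamma Q\). For every \(n\), the kernel
\(K^{\otimes n}\) has coupling constant \(90(1+\log L)/\gamma\) at
\(P^{\otimes n}\).
\item[(b)] Adding independent \(\mathcal N(0,(\frac1n-\frac1{n+m})I_d)\)
noise has coupling constant \(3(n+m)/m\) at
\(\mathcal N(\theta,I_d/(n+m))\).
\item[(c)] If \(K\) has coupling constant \(\kappa\) at \(P\), then so does
\(K\) followed by any other kernel.
\end{enumerate}
\end{theorem}

\section{Applications}
\subsection{Gaussian denoising: explicit constants}
For Euclidean loss with noise variance \(\sigma^2=1/n\), one has
\(\omega_n\le\sigma^2/4\). In this case the two steps of the conversion can
be replaced by a single Moreau--Yosida regularisation. The use of
\eqref{eq:T2} with a quadratic infimum convolution is in the spirit
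of~\cite{BGL}.

\begin{theorem}\label{thm:explicit}
In model \textup{(G)}, let \(\Theta\subseteq\R^d\) be star-shaped and let
\(\ell(a,\theta)=\|a-\theta\|^2\). For every \(\delta\in(0,1)\),
\[
-\Bigl(2\sigma^2\log\frac1{1-\delta}\Bigr)^{1/3}
\le\cM_n(\delta)^{1/3}-R_n^{1/3}
\le\Bigl(2\sigma^2\log\frac1\delta\Bigr)^{1/3}.
\]
\end{theorem}

\begin{proof}
Take \(\sigma=1\) and centre \(0\). Fix \(\eta>0\) and a finite
\(\Theta_0\subseteq\Theta\). Let \(V:\R^d\to\R\) be convex. Given
\(y=(1+\eta)\theta+z\), let \(y_*\) minimise
\(\eta V(\cdot)+\frac12\|\cdot-y\|^2\), and put
\(\widehat a:=(y-y_*)/\eta\in\partial V(y_*)\). If \(V\) is differentiable at
\(\theta+z'\), then
\begin{equation}\label{eq:yosida}
\|\widehat a-\theta\|^2\le f_\theta(z')+\|z-z'\|^2/\eta^2,
\qquad f_\theta(z'):=\|\nabla V(\theta+z')-\theta\|^2.
\end{equation}
To see this, set \(u=\theta-\widehat a\), \(u'=\theta-\nabla V(\theta+z')\)
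and \(v=(z-z')/\eta\). Since \(y_*-\theta-z'=\eta(u+v)\), monotonicity of
\(\partial V\) gives \(\langle u'-u,u+v\rangle\ge0\). Therefore
\[
\|u\|^2\le\|u'\|^2-\|u'-u\|^2+2\langle u'-u,v\rangle\le\|u'\|^2+\|v\|^2.
\]

For the lower bound, let \(r>\cM_1(\delta)\), \(0<s<1-\delta\) and
\(\lambda=\eta^2/2\). A minimax rule on \(\Theta_0\) for the gain
\(e^{-\lambda\|a-\theta\|^2}\) has expected gain at least
\(se^{-\lambda r}\) at each \(\theta\), and is Bayes for some prior \(\pi\).
Define the convex function
\[
V(y):=\max_{a\in\R^d}\log\sum_\theta\pi_\theta
\exp\{\langle y,\theta\rangle-\|\theta\|^2/2-\lambda\|a-\theta\|^2\}.
\]
By stationarity, a maximiser \(a\) is the mean of \(\theta\) under the
weights in the sum. That mean is also the gradient in \(y\) of the logarithm
of the sum, so \(a\in\partial V(y)\). The rule thus equals \(\nabla V\)
almost everywhere, and \(\E e^{-\lambda f_\theta(Z)}\ge se^{-\lambda r}\).
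The law \(\nu\) with density proportional to \(e^{-\lambda f_\theta}\)
relative to \(\mathcal N(0,I)\) satisfies
\[
\E_\nu f_\theta+\lambda^{-1}D(\nu\|\mathcal N(0,I))
=-\lambda^{-1}\log\E e^{-\lambda f_\theta(Z)}
\le r+\lambda^{-1}\log(1/s).
\]
Couple \(Z\) with \(Z'\sim\nu\) by \eqref{eq:T2}. Then \eqref{eq:yosida}
bounds the risk of \(\widehat a\) by \(r+2\eta^{-2}\log(1/s)\). Hence
\(R_{(1+\eta)^2}\le\cM_1(\delta)+2\eta^{-2}\log\frac1{1-\delta}\).

For the upper bound, let \(\nabla V\) be the posterior mean under a least
favourable prior for quadratic loss on \(\Theta_0\). Here \(V\) is a
log-partition function, and \(\E f_\theta(Z)\le R_1\). For an event \(E\) of
probability at least \(\delta\), couple the conditional law of \(Z\) given
\(E\) with a standard Gaussian \(Z'\). This gives
\(\E[\|\widehat a-\theta\|^2\mid E]\le R_1+2\eta^{-2}\log(1/\delta)\), so the
same quantity bounds \(\cM_{(1+\eta)^2}(\delta)\).

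Since \(\Theta/(1+\eta)\subseteq\Theta\), the risk and the quantiles at
\(n=1\) are at most \((1+\eta)^2\) times those at \(n=(1+\eta)^2\). Finally,
\(\inf_{\eta>0}(1+\eta)^2(r+t/\eta^2)=(r^{1/3}+t^{1/3})^3\).
\end{proof}

Every cone is star-shaped. For \(k\)-sparse vectors with \(k\to\infty\) and
\(k/d\to0\), the minimax risk is \((2+o(1))\sigma^2k\log(d/k)\)~\cite{DJHS},
so every fixed quantile has the same expansion. The \(d_1\times d_2\)
matrices of rank at most \(k\le\min(d_1,d_2)\) contain a subspace of
dimension \(k\max(d_1,d_2)\). Their quantiles therefore equal the minimax
risk up to a relative error \(O_\delta((k\max(d_1,d_2))^{-1/3})\).

\subsection{Density estimation: a dichotomy}
\begin{corollary}\label{cor:density}
Let \(\mathcal F\) be a fixed convex class of densities on \([0,1]^d\),
bounded by \(L\), that contains the uniform density and at least one other.
Use squared \(L^2\) loss.
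\begin{enumerate}
\item[(a)] If \(\mathcal F\) is infinite-dimensional, then
\(nR_n\to\infty\), \(\cM_n(\delta)/R_n\to1\) for all \(\delta\in(0,1)\), and
for \(\varepsilon\in(0,1]\),
\[
S_n((1-\varepsilon)R_n)\le
\exp\Bigl\{1-\frac{c\,\varepsilon^3\,nR_n}{L(1+\log L)}\Bigr\}.
\]
\item[(b)] If \(\mathcal F\) is finite-dimensional, then
\(\liminf_nS_n(R_n/2)>0\).
\end{enumerate}
\end{corollary}

\begin{proof}
Since \(\|p-q\|^2\le8Lh^2(P,Q)\), we have \(\omega_n\le2L/n\). Suppose that
\(\mathcal F\) contains a \(k\)-dimensional simplex with the uniform density
as a vertex. Choose a relatively interior point \(p_*\ge1/2\), and an
orthonormal basis \(v_1,\dots,v_k\) of the directions of the simplex. For
large \(n\), the densities \(p_*+\sum_i\pm v_i/(4\sqrt n)\) lie in
\(\mathcal F\) and exceed \(1/4\). Neighbouring ones satisfy
\(h^2\le1/(8n)\), so Assouad's lemma gives \(\liminf nR_n\ge ck\). In case
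(a), \(k\) is arbitrary, and Theorem~\ref{thm:cube} gives the remaining
claims.

In case (b), let \(k\) be the dimension. The projection estimator has risk at
most \(kL/n\), so its error norm is at most \(b:=\sqrt{2kL/n}\) with
probability at least \(1/2\). Add an independent vector, uniform on the
\(k\)-dimensional ball of radius \(2b\). For \(r\le b^2\), the loss is now at
most \(r\) with probability at least \(\frac12(r/4b^2)^{k/2}\). Take
\(r=R_n/2\) and use \(\liminf nR_n>0\).
\end{proof}

\subsection{Beyond quadratic loss}
None of the following examples requires a convex or star-shaped model.

\begin{corollary}\label{cor:losses}
With \(m\) as in Theorem~\ref{thm:general}, put \(\eta=m/n\) and \(N=n+2m\).
For \(\varepsilon\in(0,1]\), one has
\(S_n((1-\varepsilon)R_N)\le4\exp(-c\,\varepsilon\eta^2\Gamma)\) in each of
the following cases.
\begin{enumerate}
\item[(a)] Model \textup{(I)} on a compact metric space, with all laws as
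actions, loss \(D(P_\theta\|a)\), and \(\Gamma=nR_N/(\cL+\log2n)\).
\item[(b)] Model \textup{(I)}, with the excess risk of
\(F(a,\theta)=\int g(a,x)\dd P_\theta\) for a function \(0\le g\le1\), and
\(\Gamma=\sqrt n\,R_N/(\cL+\log2n)\).
\item[(c)] Model \textup{(G)}, with any \(\Theta\subseteq\{-1,1\}^d\),
actions in \(\{-1,1\}^d\), Hamming loss, and \(\Gamma=\sqrt{n/d}\,R_N\).
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), \(J\) is the Jensen--Shannon divergence of \(P_\mu\) and
\(P_{\mu'}\), which is at most \(2h^2\). In (b),
\(J\le\TV(P_\mu,P_{\mu'})\le\sqrt2\,h\). In (c),
\(\B(\mu)=(d-\|\int\theta\dd\mu\|_1)/2\), so \(J\le\sqrt d\,\Delta/4\).
Insert the resulting bounds on \(\omega_n\) into \eqref{eq:general}.
\end{proof}

\subsection{Sharpness}
\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For all \(k\ge n\ge2\), there is a problem in model \textup{(I)}
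with \(e^{\cL}=1+(k-1)/n\), \(\omega_n\le\log2\), \(S_n(0)\ge1/2\) and
\(R_{3n}\ge c(\cL+\log2n)\).
\item[(b)] There is a sequence of star-shaped sets in model \textup{(G)},
with \(n=1\) and squared Euclidean loss, such that \(R_1\to\infty\) and
\(R_1-\cM_1(0.9)\ge cR_1^{2/3}\).
\end{enumerate}
\end{proposition}

Part (a) shows that both terms of \(\Lambda_n\) are needed, since \(k=n\)
gives \(\cL\le\log2\). Part (b) shows that \eqref{eq:cube} fails for every
exponent larger than \(1/3\). It also shows that \((m/n)^2\) in
\eqref{eq:general} cannot be replaced by \((m/n)^a\) with \(a<2\). By
rescaling, that would give \(R_1-\cM_1(0.9)=O(R_1^{a/(a+1)})\).

\begin{proof}
(a) Let \(\Theta=\{1,\dots,k\}\) and
\(P_\theta=(1-1/n)\delta_0+\delta_\theta/n\). Actions are probability
vectors, and \(\ell(a,\theta)=-\log a_\theta\). Then \(\B\) is the entropy, so
\(J\le\log2\). Some observation reveals \(\theta\) with probability at least
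\(1/2\). Under the uniform prior,
\(R_{3n}\ge(1-1/n)^{3n}\log k\ge4^{-3}\log k\). Finally,
\(\cL+\log2n\le\log4k\le3\log k\).

(b) For an integer \(A\to\infty\), put \(d=8A^3\),
\(k=\lceil e^{A^2/2}\rceil\) and
\[
\Theta:=\{t(\xi,Ae_j):t\in[0,1],\ \xi\in\R^d,\ \|\xi\|^2\le d,\ 1\le j\le k\}
\subset\R^{d+k}.
\]
The maximum of \(k-1\) standard Gaussians is \(A+o_P(1)\).

Take \(t=1\) and product priors. Then \(R_1\) is at least the sum of the
minimax risks of the two blocks. In the first block, the prior
\(\mathcal N(0,(1-d^{-2/5})I)\) has Bayes risk at least \(d/2-d^{3/5}\), and
gives mass at most \(e^{-cd^{1/5}}\) to the complement of the ball. Estimators
can be projected onto the ball, so this complement contributes \(o(1)\) by
Cauchy--Schwarz. In the second block, the best test misidentifies \(j\) with
probability \(1/2+o(1)\). An estimate that is closer to another point
\(Ae_i\) has loss at least \(A^2/2\). Since \(d^{3/5}=o(A^2)\), we obtain
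\(R_1\ge d/2+A^2/5\) for large \(A\).

Now estimate the first block by half of its observation. Estimate the second
by \(Ae_{\widehat j}\), where \(\widehat j\) indexes its largest observed
coordinate. The first loss has mean at most \((1+t^2)d/4\) and variance
\(O(d)\). The second is at most \(2A^2\), so \(R_1\le d/2+2A^2\). If
\(t\le1-1/A\), then \((1+t^2)d/4\le d/2-2A^2\). If \(t>1-1/A\), then
\(\widehat j=j\) with probability at least \(\PP\{Z_1>1\}-o(1)>0.15\), and on
this event the second loss is at most \(1\). In both cases the total loss is
at most \(d/2+C\sqrt d\) with probability at least \(0.1\). Since
\(A^2=d^{2/3}/4\), the claim follows.
\end{proof}

\section{Conclusion}
In the models considered here, a strong converse follows once the minimax
risk is sufficiently large compared with the two-point modulus, and its
threshold is the risk itself. The likelihood ratio enters only through a
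single-observation quantity of order infinity. Two questions remain. The sets
in Proposition~\ref{prop:sharp}(b) are not convex, and we do not know whether
convexity forces the narrower window \(\sqrt{R_n\omega_n}\). We also do not
know the right criterion for losses given by non-Hilbertian norms, for which
\(\omega_n\) need not reduce to Le Cam's bound.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Write \(D_1=D(\nu\|P)\) and \(D_2=D(\nu'\|PK)\). We may assume that both are
finite.

(a) First let \(n=1\). Put \(f=\mathrm d\nu/\mathrm dP\),
\(g=\mathrm d\nu'/\mathrm d(PK)\), \(\zeta=(\sqrt f-\sqrt g)^2\) and
\(\phi(u)=u\log u-u+1\). We have \(\phi(u)\ge(\sqrt u-1)^2\), \(P\le2PK\) and
\(\gamma Q\le PK\). Hence
\begin{equation}\label{eq:three}
\int\zeta\dd P\le2D_1+4D_2,\qquad\int\phi(g)\dd P\le2D_2,\qquad
\gamma\int\phi(g)\dd Q\le D_2.
\end{equation}
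Let \(K'\) keep its input \(x\) with probability
\(k(x):=\min\{1,(1-\gamma)g(x)/f(x)\}\). The kept inputs contribute the
measure \(\min\{f,(1-\gamma)g\}P\). The remaining part of \(\nu'\) is
\(\gamma uQ\), where
\[
u:=g+\frac v\gamma\frac{\mathrm dP}{\mathrm dQ},\qquad
v:=((1-\gamma)g-f)_+ .
\]
Its mass \(b\) is the probability that the input is not kept. On that event,
let \(K'\) draw from \(\gamma uQ/b\). Then \(\nu K'=\nu'\). Revealing whether
the input was kept can only increase the divergence, so
\begin{equation}\label{eq:cost}
D(K'\|K\mid\nu)\le
\int f\,D(\operatorname{Ber}(k)\|\operatorname{Ber}(1-\gamma))\dd P
+b\,D(\gamma uQ/b\,\|\,Q).
\end{equation}

For the first term, note that \(|k-1+\gamma|\le(1-\gamma)\min\{|g/f-1|,1\}\),
and that \(\min\{|t^2-1|,1\}\le(1+\sqrt2)|t-1|\) for \(t\ge0\). Bounding the
binary divergence by the \(\chi^2\)-divergence shows that the integrand is at
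most \(6\zeta/\gamma\).

The second term equals \(\gamma\int\phi(u)\dd Q-\gamma\phi(b/\gamma)\). By
convexity, \(\phi(u)\le\phi(g)+(u-g)\log u\). The term is therefore at most
\(\gamma\int\phi(g)\dd Q+\int v\log u\dd P\). On \(\{v>0\}\), put
\(s=1-f/g\in(\gamma,1]\). There
\[
v\le sg,\qquad u\le2Lg\,s/\gamma,\qquad\zeta\ge s^2g/4 .
\]
It follows that \(sg\) and \(sg\log(s/\gamma)\) are both at most
\(4\zeta/\gamma\). Considering \(g\le e^2\) and \(g>e^2\) separately gives
\(sg(\log g)_+\le2sg+2\phi(g)\). Thus
\[
v\log u\le4(3+\log2L)\,\zeta/\gamma+2\phi(g).
\]
By \eqref{eq:three}, the right-hand side of \eqref{eq:cost} is at most
\[
\frac{18+4\log2L}\gamma\,(2D_1+4D_2)+5D_2
\le\frac{90(1+\log L)}\gamma\,(D_1+D_2).
\]

For general \(n\), generate the pairs \((x_t,x_t')\) in order. At step \(t\),
apply this construction to the conditional laws \(\nu(\cdot\mid x^{t-1})\)
and \(\nu'(\cdot\mid x'^{\,t-1})\). The resulting joint law has marginals
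\(\nu\) and \(\nu'\). The reference joint law factorises as
\(\prod_t\nu(\mathrm dx_t\mid x^{t-1})K(x_t,\mathrm dx_t')\). The chain rule,
applied to each of the three divergences, sums the one-step bounds to the
claim.

(b) Standardise the input and the output. The reference pair becomes
\((G,G')\) with \(G'=\varrho G+\sqrt{1-\varrho^2}\,\xi\), where \(G,\xi\) are
independent standard Gaussians and \(\varrho^2=n/(n+m)\). By \eqref{eq:T2},
choose \(X=G+a(G)\sim\nu\) and \(X'=G'+a'(G')\sim\nu'\). Let \(K'\) be the law
of \(X'\) given \(X\). Writing out the Gaussian densities gives
\[
D(K'\|K\mid\nu)=I(X;X')-I(G;G')+D_2
+\frac{\E\|X'-\varrho X\|^2}{2(1-\varrho^2)}-\frac{\E\|X'\|^2}2 .
\]
Data processing gives \(I(X;X')\le I(G;G')\). Since \(\E[\xi\mid G]=0\) and
\(\E[\xi\mid G']=\sqrt{1-\varrho^2}\,G'\),
\[
\E\|X'-\varrho X\|^2=(1-\varrho^2)\bigl(d+2\E\langle G',a'\rangle\bigr)
+\E\|a'-\varrho a\|^2 .
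\]
Also \(\E\|X'\|^2\ge d+2\E\langle G',a'\rangle\). The divergence is thus at
most \(D_2+2(D_1+D_2)/(1-\varrho^2)\), which proves the claim.

(c) Let \(Y'\) be the output of \(K\), and let \(A\) be the final output.
Given a target law for \(A\), reweight the joint law of \((Y',A)\) by the
density of that target. The new joint law has the same divergence as the
target. By the chain rule it splits as \(\alpha_1+\alpha_2\), for \(Y'\) and
for \(A\) given \(Y'\). Couple \(\nu\) with the new law of \(Y'\), then draw
\(A\) from its new conditional law. The cost is at most
\(\kappa(D_1+\alpha_1)+\alpha_2\), and discarding \(Y'\) does not increase
it.
\end{proof}

\begin{lemma}\label{lem:growth}
For all finitely supported priors,
\(J(\mu,\mu')\le C\omega_n\{1+n\Delta^2(\mu,\mu')\}\).
\end{lemma}

\begin{proof}
Put \(\mu_t=(1-t)\mu+t\mu'\) and \(\Delta=\Delta(\mu,\mu')\). For
\(x,y\in[0,\pi/2]\),
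\[
\Delta(\mu_{\sin^2x},\mu_{\sin^2y})\le|x-y|\,\Delta .
\]
This is immediate in model (G). In model (I), Cauchy--Schwarz gives
\((\sqrt p+\sqrt q)\sin x\cos x\le(p\cos^2x+q\sin^2x)^{1/2}\). The derivative
of the right-hand side in \(x\) is therefore at most \(|\sqrt p-\sqrt q|\) in
absolute value.

Let \(k\) be the least positive even integer with \(k\ge\pi\sqrt n\,\Delta\),
and put \(t_i=\sin^2(i\pi/2k)\). Then
\(J(\mu_{t_{i-1}},\mu_{t_{i+1}})\le\omega_n\). Interpolate the concave
function \(t\mapsto\B(\mu_t)\) linearly on this grid, and let \(s_i\ge0\) be
the drop in slope at \(t_i\). Put
\[
l_i:=t_i-t_{i-1}=\sin\frac{(2i-1)\pi}{2k}\,\sin\frac\pi{2k}.
\]
The height of a concave function above a chord is at most twice its height at
the midpoint. Hence \(s_il_il_{i+1}/(l_i+l_{i+1})\le2\omega_n\). For
\(1\le i\le k/2\) we have \(l_{i+1}\ge l_i\ge i/k^2\) and
\(t_i\le(i\pi/2k)^2\), so \(s_it_i\le\pi^2i\,\omega_n\). The other half of
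the grid is symmetric. Since \(t_{k/2}=1/2\),
\[
J(\mu,\mu')=\tfrac12\sum_is_i\min\{t_i,1-t_i\}\le\pi^2k^2\omega_n/4 .
\qedhere
\]
\end{proof}

\paragraph{The held-out sample.}
Fix a finite \(\Theta_0\subseteq\Theta\) and \(0<m\le n\). We claim that an
independent part of the data of size \(m\) provides i.i.d.\ observations
\(X_1,\dots,X_M\), whose law we again call \(P_\theta\), such that all priors
on \(\Theta_0\) satisfy
\begin{equation}\label{eq:hold}
J(\mu,\mu')\le w\{1+Mh^2(P_\mu,P_{\mu'})\},\qquad w:=C\omega_n\,n/m .
\end{equation}
In model (I), take \(M=m\) and apply Lemma~\ref{lem:growth}. In model (G),
sufficiency reduces the problem to the finite-dimensional span of
\(\Theta_0\). It also makes one observation of precision \(m\) equivalent to
\(M\) draws from \(\mathcal N(\theta,(M/m)I)\). Uniformly over unit vectors
\(v\) and priors on \(\Theta_0\),
\[
P_\mu\{\langle v,X_1\rangle>0\}
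=\frac12+\sqrt{\frac m{2\pi M}}\int\langle v,\theta\rangle\dd\mu+O(M^{-3/2}).
\]
With \(\TV\le\sqrt2h\), this gives \(m\Delta^2\le4\pi Mh^2+1\) for large
\(M\). Lemma~\ref{lem:growth} again yields \eqref{eq:hold}.

\begin{lemma}\label{lem:bits}
Assume \eqref{eq:hold}. Let \(W\sim\mu\) on \(\Theta_0\), let \(X\sim P_W\),
and let \(U\) be a function of \(W\). Write \(\mu_U\) for the law of \(W\)
given \(U\). Then
\[
\B(\mu)-\E\B(\mu_U)\le w\{4+2H(U)+2M\,I(U;X)\}.
\]
\end{lemma}

\begin{proof}
Partition \([0,1)\) into intervals of lengths \(p_u=\PP\{U=u\}\). Given
\((W,X)\), draw \(V\) uniformly from the interval of \(U\). Then \(V\) is
uniform, so its binary digits \(b_1,b_2,\dots\) are independent fair bits.
Let \(\mu_j\) be the law of \(W\) given \(b^j\). Call step \(j\ge0\)
\emph{open} if the dyadic interval determined by \(b^j\) is not contained in
one interval of the partition. If step \(j\) is not open, then
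\(\mu_{j+1}=\mu_j=\mu_U\).

At an open step, \(\mu_{j+1}\) takes two equally likely values
\(\mu',\mu''\), and \(\B\) decreases on average by \(J(\mu',\mu'')\). Given
\(b^j\), the information between \(b_{j+1}\) and \(X\) is at least
\[
h^2(P_{\mu'},P_{\mu_j})+h^2(P_{\mu''},P_{\mu_j})
\ge\tfrac12h^2(P_{\mu'},P_{\mu''}).
\]
By \eqref{eq:hold},
\[
\E\B(\mu_j)-\E\B(\mu_{j+1})\le
w\bigl\{\PP(j\text{ is open})+2M\,I(b_{j+1};X\mid b^j)\bigr\}.
\]
The information terms sum to \(I(V;X)=I(U;X)\). Given \(U=u\), step \(j\) is
open with probability at most \(\min\{1,2^{1-j}/p_u\}\), and these numbers
sum to at most \(4+\log_2(1/p_u)\). Sum over \(j\), using that \(\B\) is
bounded on the priors on \(\Theta_0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let \(0<s<S_n(r)\), and let \(\widehat\theta\) have loss at most \(r\) with
probability at least \(s\) for every \(\theta\). Fix a finite \(\Theta_0\).
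Split data of size \(n+2m\) into a part \(Y\) of size \(n+m\) and a held-out
sample.

\emph{Step 1: corruption.}
We construct a kernel \(\rho\) from \(Y\) to actions, not depending on
\(\theta\), with two properties. Under each \(\theta\in\Theta_0\), its output
has loss at most \(r\) with probability at least \(s/4\). It also has
coupling constant \(\kappa=C\Lambda_nn/m\) at each law of \(Y\).

In model (G), add noise to reduce the precision to \(n\), and apply
\(\widehat\theta\). Parts (b) and (c) of Theorem~\ref{thm:coupling} apply.

In model (I), adjoin an erasure symbol \(\bot\) to the sample space. Take
\(Q\) with \(P_\theta\le e^{\cL}Q\), and put
\[
\gamma:=\frac m{2(n+m)}\le\frac14,\qquad
\widetilde Q:=\Bigl(1-\frac1{n+m}\Bigr)\delta_\bot+\frac Q{n+m}.
\]
Replace each coordinate of \(Y\), independently with probability \(\gamma\),
by a draw from \(\widetilde Q\). Apply \(\widehat\theta\) to the first \(n\)
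symbols different from \(\bot\), and act arbitrarily if there are fewer. By
Markov's inequality, more than \(m\) coordinates are replaced with
probability at most \(1/2\). Some replacement differs from \(\bot\) with
probability at most \(\gamma\). Both events are independent of \(Y\), and
outside them \(\widehat\theta\) receives \(n\) genuine observations. So the
success probability is at least \(s/4\). Since
\(P_\theta\le(n+m)e^{\cL}\widetilde Q\), parts (a) and (c) of
Theorem~\ref{thm:coupling} give the coupling constant.

\emph{Step 2: the list.}
Let \(W\) have any prior on \(\Theta_0\). Given \(Y\), draw
\(a_1,a_2,\dots\) independently from \(\rho(Y,\cdot)\). Let \(U\) be the
first \(j\) with \(\ell(a_j,W)\le r\). Given \((W,Y)\), this index is
geometric with parameter \(\rho(Y,\{a:\ell(a,W)\le r\})\). Jensen's
inequality and \eqref{eq:list} give \(\E\log U\le\kappa\log(4/s)\). Comparing
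the law of \(U\) with \((6/(\pi j)^2)_{j\ge1}\) yields
\[
H(U)\le k:=2\kappa\log(4/s)+1 .
\]

\emph{Step 3: aggregation.}
Let \(F_t=(Y,(a_j)_{j\ge1},X_1,\dots,X_{t-1})\). The chain rule gives
\(\sum_{t=1}^MI(U;X_t\mid F_t)\le k\). Fix \(t\) for which the summand is at
most \(k/M\). Given \(F_t\), the index \(U\) is a function of \(W\), and
\(X_t\sim P_W\). Given \((F_t,U)\), the action \(a_U\) has loss at most
\(r\). Apply Lemma~\ref{lem:bits} conditionally on \(F_t\), and average. The
Bayes risk based on \(F_t\) is then at most \(r+w(4+4k)\).

The statistician can generate \(F_t\) from the data, and the prior was
arbitrary. Hence
\[
R_{n+2m}\le r+C\Lambda_n\omega_n(n/m)^2\log(4/s).
\]
Let \(s\uparrow S_n(r)\) to obtain \eqref{eq:general}. The quantile bound
follows on taking \(r>\cM_n(\delta)\).
\end{proof}

For quadratic loss the aggregation step tolerates a change of measure, which
gives control at high confidence.

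\begin{lemma}\label{lem:quad}
Consider a quadratic problem on a finite \(\Theta_0\). The data are \(Y\) and
an independent held-out sample satisfying \eqref{eq:hold}. Let \(\rho\) be a
kernel from \(Y\) to the Hilbert space, with coupling constant \(\kappa\) at
each law \(P^Y_\theta\) of \(Y\). Suppose that for each \(\theta\) there is a
law \(\lambda_\theta\) with
\[
D(\lambda_\theta\|P_\theta^Y\rho)\le\alpha,\qquad
\int\|a-T(\theta)\|^2\,\lambda_\theta(\mathrm da)\le r .
\]
Then, for every \(\beta\ge0\), some estimator satisfies
\[
\E_\theta[\ell\mid E]\le v:=r+Cw\kappa(1+\alpha+\beta)
\]
for every \(\theta\in\Theta_0\) and every event \(E\) with
\(\PP_\theta(E)\ge e^{-\beta}\). In particular, its risk is at most \(v\),
and \(\PP_\theta\{\ell>v\}<e^{-\beta}\).
\end{lemma}

\begin{proof}
Consider tuples \((\varphi_\theta)\) of functions of the data with
\(0\le\varphi_\theta\le e^\beta\E_\theta\varphi_\theta\) and
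\(\sum_\theta\E_\theta\varphi_\theta=1\). They form a convex weak-\(*\)
compact set. For non-randomised estimators \(\widehat a\) with values in the
convex hull of \(T(\Theta_0)\), the payoff
\(\sum_\theta\E_\theta\varphi_\theta\|\widehat a-T(\theta)\|^2\) is convex in
\(\widehat a\), and affine and continuous in \(\varphi\). By Fan's minimax
theorem~\cite{Fan}, it suffices to bound its infimum over \(\widehat a\) for
each fixed \(\varphi\). This infimum is a Bayes risk in which
\(\PP\{W=\theta\}=\E_\theta\varphi_\theta\), and the law of \((Y,X^M)\) given
\(W=\theta\) has divergence at most \(\beta\) from its nominal law. We work
under this joint law.

By the coupling property, we can generate \(A\) from \((W,Y)\), conditionally
independently of \(X^M\), so that \(A\sim\lambda_W\) given \(W\) and
\[
I(A;W,X^M\mid Y)=I(A;W\mid Y)
\le\E D\bigl(\operatorname{Law}(A\mid W,Y)\,\|\,\rho(Y,\cdot)\bigr)
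\le k:=\kappa(\alpha+\beta).
\]
Let \(F_t=(Y,X^{t-1})\), and let \(Q_{t,W}\) be the law of \(X_t\) given
\((W,F_t)\). By the chain rule, some \(t\) satisfies
\[
I(A;X_t\mid F_t)+\E D(Q_{t,W}\|P_W)\le(k+\beta)/M .
\]
Let \(\mu\) and \(\mu'\) be the laws of \(W\) given \(F_t\) and given
\((F_t,A)\). The corresponding laws of \(X_t\) are the mixtures \(Q_{t,\mu}\)
and \(Q_{t,\mu'}\), and
\(\E h^2(Q_{t,\mu'},Q_{t,\mu})\le\frac12I(A;X_t\mid F_t)\). By joint
convexity, \(\E h^2(Q_{t,\mu},P_\mu)\) and \(\E h^2(Q_{t,\mu'},P_{\mu'})\)
are each at most \(\frac12\E D(Q_{t,W}\|P_W)\). The triangle inequality gives
\(\E h^2(P_\mu,P_{\mu'})\le3(k+\beta)/M\). Write \(T_\mu=\int T\dd\mu\). By
orthogonality and \eqref{eq:hold},
\begin{align*}
\E\|T(W)-T_\mu\|^2
&=\E\|T(W)-T_{\mu'}\|^2+4\,\E J(\mu,\mu')\\
&\le\E\|T(W)-A\|^2+4w\{1+3(k+\beta)\}.
\end{align*}
The first term on the right is at most \(r\).
\end{proof}

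\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Translate so that \(T(\theta_0)=0\), and so that \(\theta_0=0\) in model (G).
We treat the two bounds together.
\begin{itemize}
\item For the lower bound, let \(r>\cM_n(\delta)\). Choose
\(\widehat\theta\) with loss at most \(r\) with probability at least
\((1-\delta)/2\), for every \(\theta\). Put \(\alpha=\log\frac2{1-\delta}\),
\(\beta=0\) and \(V=R_n\).
\item For the upper bound, let \(r>R_n\). Choose \(\widehat\theta\) with risk
at most \(r\). Put \(\alpha=0\), \(\beta=\log\frac2\delta\) and
\(V=\cM_n(\delta)\).
\end{itemize}
In Lemma~\ref{lem:quad}, \(\lambda_\theta\) will be the output law
conditioned on success in the first case, and the output law itself in the
second. We claim that, for all \(\gamma\in(0,1/4]\),
\begin{equation}\label{eq:trade}
V\le(1+9\gamma)r+\tau/\gamma^2,\qquad
\tau:=C\Lambda\omega_n(1+\alpha+\beta).
\end{equation}

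In model (G), take \(m=\gamma n\), with the split and the kernel from the
proof of Theorem~\ref{thm:general}. Lemma~\ref{lem:quad} bounds the risk or
the quantile at precision \((1+2\gamma)n\) by
\(r+C\omega_n(1+\alpha+\beta)/\gamma^2\). Since
\((1+2\gamma)^{-1/2}\Theta\subseteq\Theta\), returning to precision \(n\)
costs a factor \(1+2\gamma\). This proves \eqref{eq:trade}.

In model (I), Lemma~\ref{lem:growth} shows that the constant estimator \(0\)
has loss at most \(Cn\omega_n\). So \eqref{eq:trade} is immediate if
\(\gamma n<2+8\beta\). Assume otherwise, and put
\(m=\lfloor\gamma n/2\rfloor\ge\gamma n/4\). The law
\(P^\gamma_\theta:=(1-\gamma)P_\theta+\gamma P_{\theta_0}\) belongs to the
model, and its target is \((1-\gamma)T(\theta)\). Let \(Y\) consist of \(n\)
observations. Let \(\rho\) replace each of them, with probability \(\gamma\),
by a draw from \(P_{\theta_0}\), and then apply
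\(\widehat\theta/(1-\gamma)\). By Theorem~\ref{thm:coupling}, we may take
\(\kappa=90\Lambda/\gamma\). Lemma~\ref{lem:quad} bounds \(R_{n+m}\) in the
first case, and \(\cM_{n+m}(\delta/2)\) in the second, by
\[
(1-\gamma)^{-2}r+C\Lambda\omega_n(1+\alpha+\beta)/\gamma^2 .
\]

To return to sample size \(n\), simulate \(n+m\) draws from
\(P_\theta^\gamma\) using \(n\) draws from \(P_\theta\), estimate, and divide
by \(1-\gamma\). The simulation runs out of data only if a
\(\operatorname{Bin}(n+m,\gamma)\) variable is less than \(m\). By Chernoff's
bound this has probability at most \(e^{-\gamma n/8}\le e^{-\beta}\), and on
this event we output \(0\). The event adds at most
\(Cn\omega_ne^{-\gamma n/8}\le C\omega_n/\gamma\) to the risk in the first
case, and at most \(\delta/2\) to the failure probability in the second.
Since \((1-\gamma)^{-4}\le1+9\gamma\), we obtain \eqref{eq:trade}.

Taking \(\gamma=\min\{1/4,(\tau/r)^{1/3}\}\) gives
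\[
V\le r+10r^{2/3}\tau^{1/3}+16\tau\le(r^{1/3}+4\tau^{1/3})^3 .
\]
Letting \(r\) decrease proves \eqref{eq:cube}. For \eqref{eq:exponent}, note
that \(0<s<S_n((1-\varepsilon)R_n)\) implies
\(\cM_n(1-s)\le(1-\varepsilon)R_n\), and that
\(1-(1-\varepsilon)^{1/3}\ge\varepsilon/3\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency follows from \eqref{eq:cube}. For necessity, fix \(t>0\). In a
convex model, the barycentres of two priors with \(\Delta^2\le t/n\) belong
to \(\Theta\). Far enough along the sequence, the two laws of the full data
have Hellinger affinity at least \(e^{-2t}\), so
\(1-\TV\ge e^{-4t}/2\). For \(\delta<e^{-4t}/4\), Le Cam's two-point argument
and Remark~\ref{rmk:lecam} give \(\cM_n(\delta)\ge\omega_{n/t}\). Under
\eqref{eq:equiv}, it follows that
\(\liminf R_n/\omega_n\ge\liminf\omega_{n/t}/\omega_n\). Now let
\(t\to\infty\).
\end{proof}

\end{document}
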